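# A Sharp and Distribution-Free Efficiency Bound for Randomly Projected Energy Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomly Projected Energy Statistics (RPES) replace the energy statistic of two samples in $\mathbb R^p$ by an average of $K$ univariate energy statistics. We determine how much efficiency this can cost, in the worst case over all distributions with a finite mean. Let $\kappa=4+4\pi/3-4\sqrt3=1.2605\ldots$. With independent directions, the largest relative increase of the null variance is $(\kappa p+O(1))/K$ at every sample size. With random orthonormal bases it is $((\kappa-1)p+O(1))/K$. When $K=o(p^2)$, no data-independent choice of directions and weights does asymptotically better. The standard normal distribution is least favourable, up to the $O(1)$ terms. We also obtain a bound of Hodges–Lehmann type. In the high-dimensional regime where the energy test is asymptotically normal, one random rotation followed by coordinatewise energy statistics has Pitman efficiency at least $\kappa^{-1/2}=0.8906\ldots$ against local alternatives of the natural size. This bound is attained.

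## 1 Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from distributions $F$ and $G$ on $\mathbb R^p$, and let $N=n+m$. The energy statistic [18] is a standard tool for testing

$$\mathcal H_0:F=G\quad\text{against}\quad\mathcal H_1:F\ne G,$$

but it involves all pairwise distances. Huang and Huo [10] propose to project the data on $K$ random directions, compute each univariate energy statistic by sorting, and average. They conclude that the resulting statistic, RPES, is nearly as efficient as the energy statistic in terms of asymptotic variance. Their experiments suggest taking $K=50$ in any dimension.

Their Theorem 4.12 implies that projecting multiplies the null variance by $1+(R(F)-1)/K$. Here $R(F)$ compares the distance variance of a random projection with that of the whole vector. It is the population version of the ratio $\overline S_2/\overline S_3$ of two quantities in their Gamma approximation. The test is meant for unknown $F$, so we ask: *how large can $R(F)$ be?*

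Several results bear on this question. Hertrich, Jahn and Quellmalz [8] show that one projection estimates a single distance with relative variance below $\pi/2-1$ in every dimension. This does not bound $R(F)$, because most of each distance can cancel in the energy statistic. Edelmann, Richards and Vogel [5] bound the distance variance from above, whereas we need to bound it from below. Chakraborty and Zhang [2] expand distance-based statistics in high dimension under moment and dependence conditions. Lopes, Jacob and Wainwright [13] study the efficiency of a projected Hotelling test for normal data, and Choi and Kim [3] give numbers of random Fourier features that preserve minimax separation rates. We are not aware of a bound on $R(F)$ that is uniform in $F$, even for fixed $p$.

We prove that $R(F)\le4\pi p$ always, and that

$$\sup_FR(F)=\kappa p+O(1),\qquad \kappa=4+\frac{4\pi}3-4\sqrt3 .$$

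Thus RPES is asymptotically as efficient as the energy statistic, uniformly in $F$, exactly when $K/p\to\infty$. Orthogonal directions reduce the worst-case loss by a factor tending to $\kappa/(\kappa-1)\approx4.84$, and they are asymptotically minimax. Finally, we turn these variance bounds into statements about power. The resulting bound $0.8906\ldots$ is an analogue of the bound $0.864$ of Hodges and Lehmann [9] for the Wilcoxon test.

The main idea is as follows. Under suitable assumptions, high-dimensional samples look like the vertices of a regular simplex [7] and have nearly normal projections [4]. We show that any distribution with $R(F)$ of order $p$ is forced to have this geometry. The estimates are strong enough to control outliers and to expand to second order around the regular simplex.

Section 2 reviews the statistics involved. Section 3 defines projection schemes and their loss, and Section 4 states the results. Section 5 gives numerical values. Sections 6 and 7 contain a discussion and the conclusion. The algorithm and the proofs are in the appendices.

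We use the following notation. The dimension is $p\ge2$, and $|\cdot|$ is the Euclidean norm. The vectors $u,u'$ are independent and uniform on the unit sphere $\mathcal S^{p-1}$. As in [10], $C_p=\sqrt\pi\,\Gamma((p+1)/2)/\Gamma(p/2)$, so that $C_p\mathbb E|u^Tx|=|x|$. We put $\gamma_p=2C_p^2/(\pi p)$, which lies in $[1-1/p,1]$. The letter $C$ and the symbol $O(1)$ stand for absolute constants, except in Theorem 4.7 and its proof, where they may depend on the given sequence. The class $\mathcal F_p$ consists of the distributions on $\mathbb R^p$ that have a finite mean and are not point masses. A kernel in $L^2(F\otimes F)$ is identified with an operator on $L^2(F)$, with Hilbert–Schmidt norm $\|\cdot\|$ and operator norm $\|\cdot\|_{\rm op}$.

## 2 Review of Energy Statistics and Distance Variance

**Definition 2.1** ([10, Definition 2.3]). *For $n,m\ge2$, the energy statistic is*

$$\mathcal E_{n,m}=\frac2{nm}\sum_{i,j}|X_i-Y_j|-\frac1{n(n-1)}\sum_{i\ne j}|X_i-X_j|-\frac1{m(m-1)}\sum_{i\ne j}|Y_i-Y_j|.$$

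*We write $\mathcal E_{n,m}(u)$ for the energy statistic of the projected samples $u^TX_i$ and $u^TY_j$.*

The choice of $C_p$ gives $\mathcal E_{n,m}=C_p\mathbb E_u\mathcal E_{n,m}(u)$.

Let $X,X'\sim F$ be independent. The *double centering* of a kernel $g$ is

$$g(x,y)-\mathbb Eg(x,X')-\mathbb Eg(X,y)+\mathbb Eg(X,X').$$

On $L^2(F\otimes F)$ it is an orthogonal projection. Let $\mathbf k$ and $\mathbf k_u$ be the double centerings of $-|x-y|$ and $-C_p|u^T(x-y)|$. Both are positive semidefinite, and $\mathbb E_u\mathbf k_u=\mathbf k$. The *distance variance* of $X$ is

$$D=D(X)=\|\mathbf k\|^2 .$$

It is denoted by $DC(X,X)$ in [10], and $0<D<\infty$ on $\mathcal F_p$. Likewise, $\langle\mathbf k_u,\mathbf k_{u'}\rangle=C_p^2\,DC(u^TX,u'^TX)$, where $DC$ is the squared distance covariance.

**Proposition 2.2** ([17, Theorem 4, and Theorem 7 with its proof]).

*(1) If $X$ and $Y$ are independent with finite means, then $D(X+Y)^{1/2}\le D(X)^{1/2}+D(Y)^{1/2}$.*

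*(2) Let $\psi(\rho)=\rho\arcsin\rho+\sqrt{1-\rho^2}$. A standard bivariate normal pair with correlation $\rho$ has*

$$DC=\frac4\pi\big(\psi(\rho)-2\psi(\rho/2)+1\big)=\frac1\pi\sum_{j\ge1}a_j\rho^{2j}.$$

Since $\psi''(\rho)=(1-\rho^2)^{-1/2}$, we have $a_j>0$, $a_1=1$ and $\sum_ja_j=\kappa$.

## 3 Projection Schemes for Energy Statistics

### 3.1 Independent and Orthogonal Directions

A *projection scheme* consists of unit vectors $u_1,\dots,u_K$ and real weights $w_1,\dots,w_K$ with sum one. They may be random but are independent of the data. The projected statistic and its kernel are

$$\overline{\mathcal E}_{n,m}=C_p\sum_{k=1}^Kw_k\,\mathcal E_{n,m}(u_k),\qquad \overline{\mathbf k}=\sum_{k=1}^Kw_k\mathbf k_{u_k}.$$

We single out two schemes, both with $w_k=1/K$.

(1) In the *independent scheme*, the $u_k$ are independent and uniform. This is RPES as defined in [10].

(2) In the *orthogonal scheme*, $K=bp$ and the $u_k$ are the rows of $b$ independent, uniformly distributed rotation matrices.

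Orthogonal directions were introduced for random features by Yu et al. [20] and for sliced Wasserstein distances by Rowland et al. [16]. They are used for kernel sums in [8]. Algorithm 1 in Appendix A computes the orthogonal statistic. When $N\ge p$, the two schemes have the same order of cost.

### 3.2 The Loss of a Scheme

**Definition 3.1.** *Suppose $F=G\in\mathcal F_p$. The loss of a scheme and the projection ratio of $F$ are*

$$L(F)=\frac{\mathbb E(\overline{\mathcal E}_{n,m}-\mathcal E_{n,m})^2}{\operatorname{Var}\mathcal E_{n,m}},\qquad R(F)=\frac{C_p^2\,\mathbb E_uD(u^TX)}{D(X)}.$$

**Lemma 3.2.** *For all $n,m\ge2$ we have $L(F)=\mathbb E\|\overline{\mathbf k}-\mathbf k\|^2/D$. For the independent and orthogonal schemes,*

$$\operatorname{Var}\overline{\mathcal E}_{n,m}=(1+L(F))\operatorname{Var}\mathcal E_{n,m},\qquad\operatorname{Corr}(\overline{\mathcal E}_{n,m},\mathcal E_{n,m})=(1+L(F))^{-1/2}.$$

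*For the independent scheme, $L(F)=(R(F)-1)/K$.*

The proof is in Appendix B.1.

## 4 Theoretical Properties

We bound the projection ratio in Section 4.1, the loss in Section 4.2, and the effect on power in Section 4.3.

### 4.1 Properties of Random Projections in Distance Variance

The first bound has an explicit constant.

**Theorem 4.1.** *For every $F\in\mathcal F_p$,*

$$\mathbb E_uD(u^TX)\le8D(X),\qquad\text{and hence}\qquad R(F)\le4\pi p .$$

The second bound is sharp up to an additive constant.

**Theorem 4.2.** *For every $p\ge2$,*

$$\kappa(p-1)\le R(\mathcal N(0,I_p))\le\sup_{F\in\mathcal F_p}R(F)\le\kappa p+C .$$

Equivalently, the best constant that can replace $8$ in Theorem 4.1 is $2\kappa/\pi+O(1/p)$, where $2\kappa/\pi=0.8025\ldots$. The two theorems are proved in Appendices B.2 and B.5.

### 4.2 Worst-Case Loss in Equality of Distribution

**Theorem 4.3.** *Put $\kappa_*=\kappa$ for the independent scheme and $\kappa_*=\kappa-1$ for the orthogonal scheme. Then*

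$$\sup_{F\in\mathcal F_p}L(F)=\frac{\kappa_*p+O(1)}K ,$$

*and the same formula holds for $L(\mathcal N(0,I_p))$.*

One might hope to do better with optimized or quasi-Monte Carlo directions, or with unequal weights. The next theorem limits every such attempt.

**Theorem 4.4.** *Every projection scheme with $K$ directions satisfies*

$$1+L(\mathcal N(0,I_p))\ \ge\ \frac p{p+1}\left[\max\Big(1,\frac pK\Big)+(\kappa-1)\frac pK\right].$$

The proofs are in Appendices B.5 and B.3. Comparing the two theorems gives the minimax loss.

**Corollary 4.5.** *Let $p\to\infty$, and take the infimum below over all schemes with $K$ directions.*

*(1) If $K=o(p)$, then $\inf\sup_FL(F)\sim\kappa p/K$, and the independent scheme attains this.*

*(2) If $p$ divides $K$ and $K=o(p^2)$, then $\inf\sup_FL(F)\sim(\kappa-1)p/K$, and the orthogonal scheme attains this.*

### 4.3 Power in Inequality of Distribution

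Let $\{G_t\}$ be a family with $G_0=F$ that is differentiable in quadratic mean at $t=0$, with score $h\in L^2(F)$. Draw the second sample from $G_t$ with $t=\sqrt{N/(nm)}$. Let $N\to\infty$ with $n/N\to\eta\in(0,1)$.

Let $\mathcal G$ be the centered Gaussian process on $L^2(F)$ whose covariance is the inner product. For a kernel $A$ with eigenvalues $\lambda_l$ and orthonormal eigenfunctions $\phi_l$, put

$$Q_A(h)=\sum_l\lambda_l\big[(\mathcal G(\phi_l)+\langle\phi_l,h\rangle)^2-1\big].$$

The limit theorem for degenerate U-statistics and Le Cam's third lemma ([6]; [19, Chapters 6 and 12]) give, conditionally on the directions,

$$\frac{nm}N\big(\mathcal E_{n,m},\overline{\mathcal E}_{n,m}\big)\xrightarrow{D}\big(Q_{\mathbf k}(h),Q_{\overline{\mathbf k}}(h)\big).$$

Each test rejects above the upper $\alpha_s$ quantile of its own limit at $h=0$. Let $\beta(h)$ and $\overline\beta(h)$ be the limiting powers, the second averaged over the directions. Multiplying both sample sizes by $c$, with the alternative unchanged, replaces $h$ by $\sqrt c\,h$.

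**Theorem 4.6.** *Consider the independent or the orthogonal scheme. For all $p$, $F\in\mathcal F_p$, $h$ and $\alpha_s$, the limiting probability that the two tests reach different decisions is at most*

$$Ce^{\|h\|^2/2}(p/K)^{1/10}.$$

When $K$ is proportional to $p$, we can identify the loss of power exactly. Let $\Phi$ be the standard normal distribution function, and let $z=\Phi^{-1}(1-\alpha_s)$.

**Theorem 4.7.** *Fix an integer $b\ge1$, and use either scheme with $K=bp$. Let $F_p\in\mathcal F_p$ and scores $h_p$ satisfy, as $p\to\infty$,*

$$\frac{\|\mathbf k\|_{\rm op}^2}{D}\to0,\qquad\|h_p\|^2=O(\sqrt p),\qquad\frac{\langle h_p,\mathbf kh_p\rangle}{\sqrt{2D}}\to\delta\in(0,\infty).\tag{4.1}$$

*Then $\beta(h_p)\to\Phi(\delta-z)$, and for every $c>0$,*

$$\overline\beta(\sqrt c\,h_p)-\Phi\left(\frac{c\,\delta}{\sqrt{1+L(F_p)}}-z\right)\to0 .$$

*Consequently, with $c=\sqrt{1+\kappa_*/b}$ times as many observations, the projected test is asymptotically at least as powerful as the energy test. Mean shifts of $\mathcal N(0,I_p)$ satisfy (4.1), and for them no smaller $c$ suffices.*

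The first condition in (4.1) makes the null limit of the energy statistic asymptotically normal. The second covers the scale at which a normal mean shift in an unknown direction becomes detectable. The third says that the energy test has nontrivial power. There is no assumption on the coordinates of $F_p$, or on moments beyond the first.

For a single rotation, $b=1$, the worst-case Pitman efficiency is therefore $\kappa^{-1/2}=0.8906\ldots$. With $p$ independent directions it is $(1+\kappa)^{-1/2}=0.665\ldots$. Theorems 4.6 and 4.7 are proved in Appendices B.6 and B.7.

## 5 Numerical Examples

**Example 5.1.** *Let $F=\mathcal N(0,I_p)$ and $K=50$.* The table gives $R(F)$ and the efficiency $(1+L(F))^{-1/2}$. The entries are computed from (B.4) and (B.5), not from simulation.

| $p$ | $R(F)$ | Independent scheme | Orthogonal scheme |
|---|---|---|---|
| 5 | 5.8 | 0.95 | 0.99 |
| 50 | 62.5 | 0.67 | 0.89 |
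| 500 | 629.7 | 0.27 | needs $K\ge500$ |

The first two rows are consistent with Example 5.3 of [10], where RPES matches the energy test at $p=5$ and falls behind at $p=50$. For $p=500$, Theorem 4.4 shows that no scheme with 50 directions reaches $0.29$.

## 6 Discussion

The number $0.8906\ldots$ already appears in [17, Theorem 7], as the infimum of the ratio of distance correlation to $|\rho|$ for a bivariate normal pair. Our computation for the normal distribution rests on that formula. What is new is that no other distribution is asymptotically worse, and no other scheme is asymptotically better.

Petrovic, Bardenet and Desolneux [15] derive the variance of orthogonal Monte Carlo estimators on the sphere, and Lemma B.1 is a vector-valued form of that calculation. It does not by itself bound the loss, which requires a comparison with $D(X)$.

The same ratio governs the projected independence test of [11]. For independent vectors with laws $F$ on $\mathbb R^p$ and $G$ on $\mathbb R^{p'}$, the limiting kernel is a tensor product. Hence $K$ independent pairs of directions multiply the limiting variance by $1+(R(F)R(G)-1)/K$. By Theorem 4.2, the worst increase is asymptotic to $\kappa^2pp'/K$ as $p,p'\to\infty$.

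Our results have three limitations. The constant $C$ in Theorem 4.2 is not optimized, and we do not know whether $R(F)\le\kappa p$ always holds. Theorem 4.7 concerns local alternatives and lets $N\to\infty$ before $p\to\infty$. Theorem 4.4 does not cover directions chosen from the data.

## 7 Conclusion

In the worst case, the price of random projections in energy statistics is proportional to $p/K$. The sharp constant is $\kappa$ for independent directions and $\kappa-1$ for orthogonal ones, and the normal distribution is asymptotically least favourable. This gives a distribution-free rule: choose $K$ as a multiple of $p$, and take the directions in orthonormal bases.

## A Algorithms

**Algorithm 1:** Energy Statistics with Orthogonal Projections

**Data:** Samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ in $\mathbb R^p$; number of rotations $b$.

**Result:** $\overline{\mathcal E}_{n,m}$ with $K=bp$, in $O(Kp^2+KN(p+\log N))$ operations.

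1. Draw $b$ independent uniform rotations, and apply each to all observations.
2. For each of the $K$ resulting coordinates, compute the univariate energy statistic by the sorting method of [10, Section 3.1].
3. Return $C_p$ times the average of these $K$ numbers.

## B Proofs

### B.1 Preliminaries and Proof of Lemma 3.2

Let $W$ be an even, $\ell$-Lipschitz map from $\mathbb R^p$ to a Hilbert space, with $W(0)=0$. Then

$$\|W(x)+W(y)-W(x-y)\|\le2\ell\min(|x|,|y|).\tag{B.1}$$

Since $\min(|x|,|y|)^2\le|x||y|$, the double centering $\mathbf k_W$ of $-W(x-y)$ is square integrable whenever $F$ has a finite mean. Put

$$H_W(x_1,x_2,x_3,x_4)=W(x_1-x_2)-W(x_2-x_3)+W(x_3-x_4)-W(x_4-x_1).$$

Double centering does not change this alternating sum. After centering, its four terms are orthogonal when evaluated at independent $X_1,\dots,X_4\sim F$. This gives the familiar four-point formula

$$D_W:=\mathbb E\|\mathbf k_W(X,X')\|^2=\tfrac14\mathbb E\|H_W(X_1,\dots,X_4)\|^2 .\tag{B.2}$$

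The same formula holds for any symmetric kernel in place of $W(x-y)$.

*Proof of Lemma 3.2.* The centering terms cancel in Definition 2.1, so

$$\mathcal E_{n,m}=\frac{\sum_{i\ne j}\mathbf k(X_i,X_j)}{n(n-1)}+\frac{\sum_{i\ne j}\mathbf k(Y_i,Y_j)}{m(m-1)}-\frac{2\sum_{i,j}\mathbf k(X_i,Y_j)}{nm}.$$

Under $\mathcal H_0$, the terms have mean zero, and terms from distinct unordered pairs are orthogonal. The second moment is therefore $\big(\frac2{n(n-1)}+\frac2{m(m-1)}+\frac4{nm}\big)\|\mathbf k\|^2$. The same computation with $\overline{\mathbf k}-\mathbf k$ proves the first claim. For the two named schemes, $\mathbb E[\overline{\mathcal E}_{n,m}\mid\text{data}]=\mathcal E_{n,m}$, which gives the variance and the correlation. The last claim follows from $\mathbb E_u\|\mathbf k_u\|^2=R(F)D$. □

**Lemma B.1** (compare [15]). *Let $A$ be an even, square integrable map from $\mathcal S^{p-1}$ to a Hilbert space, and let $A_j$ be its spherical harmonic component of degree $2j$. For the orthogonal scheme,*

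$$\mathbb E\Big\|\frac1K\sum_kA(u_k)-\mathbb EA(u)\Big\|^2\le\frac{p+4}{(p+1)K}\sum_{j\ge2}\mathbb E\|A_j(u)\|^2 .$$

*For both schemes, the left side is at most $\frac2K\mathbb E\|A(u)\|^2$.*

*Proof.* By the Funk–Hecke formula, two rows of one rotation satisfy $\mathbb E[A_j(u_2)\mid u_1]=P_jA_j(u_1)$, where

$$P_j=(-1)^j\prod_{i=1}^j\frac{2i-1}{p+2i-3}.$$

The left side thus equals $K^{-1}\sum_{j\ge1}(1+(p-1)P_j)\mathbb E\|A_j\|^2$. The term $j=1$ vanishes, and $(p-1)|P_j|\le3/(p+1)\le1$ for $j\ge2$. The claim for the independent scheme is immediate. □

### B.2 Proof of Theorem 4.1

**Lemma B.2.** *Let $\mathbf k_0$ and $\mathbf k_1$ be the double centerings of*

$$-\sqrt{|x|^2+|y|^2}\qquad\text{and}\qquad\frac{x^Ty}{\sqrt{|x|^2+|y|^2}},$$

*with $0/0=0$. Then $D\ge\|\mathbf k_0\|^2+\|\mathbf k_1\|^2$.*

*Proof.* We use the classical representation

$$-|x-y|=\frac1{2\sqrt\pi}\int_0^\infty\Big(e^{-t|x|^2}e^{-t|y|^2}\sum_{j\ge0}\frac{(2t\,x^Ty)^j}{j!}-1\Big)t^{-3/2}\,dt .$$

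The term $j=0$, together with the constant, integrates to the first kernel. The term $j=1$ integrates to the second. Every term of the series is positive semidefinite, and centering removes the constant. Hence $\mathbf k_0$, $\mathbf k_1$ and $\mathbf k-\mathbf k_0-\mathbf k_1$ are positive semidefinite kernels with integrable diagonals. Such kernels have nonnegative Hilbert–Schmidt inner products, and the lemma follows. □

*Proof of Theorem 4.1.* Put $Z=X_1-X_3$ and $Z'=X_2-X_4$. For $W(x)=|u^Tx|$, the triangle inequality gives $|H_W|\le2\min(|u^TZ|,|u^TZ'|)$. By (B.2),

$$\mathbb E_uD(u^TX)\le\frac1p\,\mathbb E\min(|Z|,|Z'|)^2 .\tag{B.3}$$

Now apply Lemma B.2 to the law of $Z$. This law is symmetric, so the second kernel is already centered. Put $\Sigma_t=\mathbb E[e^{-t|Z|^2}ZZ^T]$. Then

$$D(Z)\ge\mathbb E\frac{(Z^TZ')^2}{|Z|^2+|Z'|^2}=\int_0^\infty\|\Sigma_t\|^2dt\ge\frac1p\int_0^\infty(\operatorname{tr}\Sigma_t)^2dt=\frac1p\,\mathbb E\frac{|Z|^2|Z'|^2}{|Z|^2+|Z'|^2}.$$

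The last expression is at least half the right side of (B.3). Proposition 2.2(1) gives $D(Z)\le4D(X)$, which proves the first inequality. The second follows from $C_p^2\le\pi p/2$. □

### B.3 The Normal Distribution and Proof of Theorem 4.4

Let $F=\mathcal N(0,I_p)$, and put

$$m_j=\mathbb E(u^Tu')^{2j}=\prod_{i=1}^j\frac{2i-1}{p+2i-2},\qquad S=\sum_{j\ge1}a_jm_j .$$

Since $3(\kappa-1)<1$, we have $1/p\le S\le(p+1)/p^2$. By Proposition 2.2(2),

$$D=\frac{C_p^2S}\pi,\qquad R(F)=\frac\kappa S\in[\kappa(p-1),\kappa p].\tag{B.4}$$

Orthogonal projections of $X$ are independent, so their kernels are orthogonal. One rotation therefore gives $1+L=R(F)/p$. Averaging over $b$ independent rotations divides the loss by $b$. Hence

$$L(F)=\frac{R(F)-1}K\ \ \text{(independent)},\qquad L(F)=\frac{R(F)-p}K\ \ \text{(orthogonal)}.\tag{B.5}$$

*Proof of Theorem 4.4.* Condition on the directions and weights. By rotation invariance, $\langle\mathbf k_u,\mathbf k\rangle$ does not depend on $u$, so it equals $D$. Thus $\|\overline{\mathbf k}-\mathbf k\|^2=\|\overline{\mathbf k}\|^2-D$. Moreover,

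$$\|\overline{\mathbf k}\|^2=\frac{C_p^2}\pi\sum_{j\ge1}a_j\|M_j\|^2,\qquad M_j=\sum_kw_k\,u_k^{\otimes j}(u_k^{\otimes j})^T .$$

The symmetric matrix $M_j$ has trace one and rank at most $K$, so $\|M_j\|^2\ge1/K$. For $j=1$, its rank is also at most $p$. Therefore

$$\frac{\|\overline{\mathbf k}\|^2}D\ge\frac{\max(1/p,1/K)+(\kappa-1)/K}{S},$$

and $S\le(p+1)/p^2$ completes the proof. □

### B.4 Distributions with Small Distance Variance

Let $F\in\mathcal F_p$. We first choose a center and a radius so that first-order terms will vanish in later expansions.

Translate $F$ so that the origin minimizes $x\mapsto\mathbb E|X-x|$. Put $\theta(x)=x/|x|$ for $x\ne0$. Minimality gives $|\mathbb E[\theta(X);X\ne0]|\le\mathbb P(X=0)$. We can thus define $\theta(0)$, of norm at most one, so that

$$\mathbb E\,\theta(X)=0 .$$

If $\mathbb P(X\ne0)>1/2$, continuity provides $s>0$ such that

$$\xi(x)=\min(|x|^2/s^2,2)-1\quad\text{satisfies}\quad\mathbb E\,\xi(X)=0 .$$

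Otherwise put $s=0$ and $\xi=0$. Write $r=\min(|X_1|,|X_2|)$, and define

$$v=\mathbb E\,\xi(X)^2,\qquad q=\mathbb E\big(\theta(X)^T\theta(X')\big)^2=\|\operatorname{Cov}\theta(X)\|^2,\qquad\tau=\mathbb E[r^2;\,r^2\ge2s^2].$$

These measure the radial spread, the lack of orthogonality, and the weight of the tail.

**Lemma B.3.** *We have*

$$D\ge\frac{s^2}{2p}(1-3v)+\frac{s^2v^2}{1024},\tag{B.6}$$

$$\frac{s^2}p+s^2q+s^2v^2+\tau\le CD .\tag{B.7}$$

*Proof.* *The radial kernel.* Formula (B.2) gives $\|\mathbf k_0\|^2=\frac14\mathbb EH_0^2$, where

$$|H_0|=\frac14\left|\int_{|X_3|^2}^{|X_1|^2}\int_{|X_4|^2}^{|X_2|^2}(t+t')^{-3/2}\,dt'\,dt\right| .$$

We have $\mathbb P(|X|^2\le\frac32s^2)\ge\frac13$. For $s>0$ this is Markov's inequality applied to $1+\xi$, and for $s=0$ it holds by definition.

Suppose that $|X_3|^2,|X_4|^2\le\frac32s^2$ and $r^2\ge2s^2$. The domain of integration then contains $[\frac34r^2,r^2]^2$, so $|H_0|\ge r/(128\sqrt2)$. By independence, $\tau\le C\|\mathbf k_0\|^2\le CD$. This proves the lemma when $s=0$.

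Assume now that $s>0$. Restricting the integral to $t,t'\le2s^2$ gives

$$|H_0|\ge\frac s{32}\,|\xi(X_1)-\xi(X_3)|\,|\xi(X_2)-\xi(X_4)| .$$

Hence

$$\|\mathbf k_0\|^2\ge s^2v^2/1024 .\tag{B.8}$$

*The linear kernel.* The kernel $(t+t')^{-1/2}$ is positive semidefinite on $(0,\infty)$. So is its Schur complement at the point $s^2$, namely

$$\frac1{\sqrt{t+t'}}-\frac{\sqrt2\,s}{\sqrt{t+s^2}\sqrt{t'+s^2}} .$$

Put $t=|x|^2$ and $t'=|y|^2$, multiply by $x^Ty$, and center. With $f(x)=x/\sqrt{s^2+|x|^2}$, we find that $\mathbf k_1$ dominates the double centering of $\sqrt2\,s\,f(x)^Tf(y)$. Therefore

$$\|\mathbf k_1\|^2\ge2s^2\|\operatorname{Cov}f\|^2\ge\frac{2s^2}p(\operatorname{tr}\operatorname{Cov}f)^2 .\tag{B.9}$$

Two elementary inequalities hold for all $x$:

$$|f|^2\ge\frac{1+\xi}{2+\xi}\ge\frac12+\frac\xi4-\frac{\xi^2}4,\qquad\Big|f-\frac\theta{\sqrt2}\Big|\le\frac{|\xi|}{\sqrt2}.$$

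For the second, note that when $0<|x|^2\le2s^2$ its left side is at most $\sqrt2\,\big||f|^2-\frac12\big|=|\xi|/(\sqrt2(2+\xi))$. For all other $x$, we have $|\xi|=1$ and the left side is at most $1/\sqrt2$.

Since $\mathbb E\xi=0$ and $\mathbb E\theta=0$, it follows that $\mathbb E|f|^2\ge\frac12-\frac v4$ and $|\mathbb Ef|^2\le\frac v2$. Hence $\operatorname{tr}\operatorname{Cov}f\ge\frac12(1-\frac32v)$, and so $(\operatorname{tr}\operatorname{Cov}f)^2\ge\frac14(1-3v)$. Together with (B.8), (B.9) and Lemma B.2, this proves (B.6).

Finally, $\operatorname{Cov}\theta\preceq4\operatorname{Cov}f+4\operatorname{Cov}(f-\theta/\sqrt2)$, so $\sqrt q\le4\|\operatorname{Cov}f\|+2v$. By (B.8) and (B.9), $s^2q\le CD$. Also $q\ge(\mathbb E|\theta|^2)^2/p\ge1/(4p)$. This proves (B.7). □

### B.5 Proof of Theorems 4.2 and 4.3

The claims about the normal distribution follow from (B.4) and (B.5). It remains to prove the upper bounds.

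Let $W_1(x)\in L^2(\mathcal S^{p-1})$ be the function $u\mapsto C_p|u^Tx|$. Let $W_2(x)$ be $W_1(x)$ with its harmonic components of degrees zero and two removed. Both maps are even and $\sqrt{\pi/2}$-Lipschitz, and $D_{W_1}=R(F)D$. Taking harmonic components in $u$ commutes with double centering. Lemma B.1, applied to $A(u)=\mathbf k_u$, therefore bounds the loss of the orthogonal scheme by $\frac{p+4}{(p+1)K}D_{W_2}/D$. So it suffices to prove

$$D_W\le(\kappa_*p+C)D\tag{B.10}$$

for $(W,\kappa_*)=(W_1,\kappa)$ and for $(W,\kappa_*)=(W_2,\kappa-1)$.

*Inner products.* If $\rho$ is the cosine of the angle between $x$ and $y$, then $\langle W_i(x),W_i(y)\rangle=|x||y|\Psi_i(\rho)$, where

$$\Psi_1(\rho)=\gamma_p\psi(\rho),\qquad\Psi_2(\rho)=\gamma_p\psi(\rho)-1-\frac{p+2}{2(p+1)^2}(p\rho^2-1).$$

The first formula is the identity $\mathbb E|ZZ'|=\frac2\pi\psi(\rho)$ for a standard normal pair with correlation $\rho$. For the second, let $|x|=1$. The moments $C_p\mathbb E|u^Tx|^3=2/(p+1)$ and $\mathbb E(u^Tx)^4=3/(p(p+2))$ show that the degree-two component of $W_1(x)$ is $\frac{p(p+2)}{2(p+1)}\big((u^Tx)^2-\frac1p\big)$. Now use $\mathbb E(u^Tx)^2(u^Ty)^2=(1+2\rho^2)/(p(p+2))$ for unit vectors $x,y$.

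Put $\omega=4(\Psi(1)-2\Psi(1/2)+\Psi(0))$. It equals $\gamma_p\kappa$ for $W_1$, and $\gamma_p\kappa-p(p+2)/(p+1)^2$ for $W_2$. In both cases $\omega\le\kappa_*+1/p$.

*Expansion around the regular simplex.* Let $J=\frac14\|H_W(X_1,\dots,X_4)\|^2$ and $r_{ij}=\min(|X_i|,|X_j|)$. By (B.1),

$$J\le C\sum_{i<j}r_{ij}^2\le Cs^2+C\sum_{i<j}r_{ij}^2\,1\{r_{ij}^2\ge2s^2\}.\tag{B.11}$$

If $s=0$, this gives $D_W\le C\tau\le CD$, and we are done.

Suppose $s>0$. Let $\zeta\in[-1,1]^{10}$ list the four numbers $\xi(X_i)$ and the six numbers $\theta(X_i)^T\theta(X_j)$ with $i<j$. By our choice of center and radius,

$$\mathbb E\zeta=0,\qquad\mathbb E|\zeta|^2=4v+6q .$$

Fix a small absolute constant $\varepsilon_0>0$. When $|\zeta|\le\varepsilon_0$, the Gram matrix of the vectors $X_i/s$ is a smooth function of $\zeta$, equal to the identity at $\zeta=0$. The four edges in $H_W$ then have lengths near $\sqrt2\,s$. The cosines between adjacent edges are near $-1/2$, and those between opposite edges are near $0$.

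The function $\Psi$ is even and bounded, and its first two derivatives are bounded on $[-3/4,3/4]$, uniformly in $p$. The diagonal terms of $\|H_W\|^2$ involve only the constant $\Psi(1)$. Hence $J=s^2\varphi(\zeta)$ for $|\zeta|\le\varepsilon_0$, where $\varphi$ and its first two derivatives are bounded by $C$, and

$$\varphi(0)=\tfrac14\cdot2\big(4\Psi(1)-8\Psi(1/2)+4\Psi(0)\big)=\omega/2 .$$

We use Taylor's formula when $|\zeta|\le\varepsilon_0$, and (B.11) otherwise. In both cases,

$$J\le s^2\big(\omega/2+\nabla\varphi(0)^T\zeta+C|\zeta|^2\big)+C\sum_{i<j}r_{ij}^2\,1\{r_{ij}^2\ge2s^2\}.$$

Taking expectations and using (B.7) gives

$$D_W\le\frac{\kappa_*}2s^2+Cs^2v+CD .$$

Now subtract $\kappa_*p$ times (B.6), and maximize over $v$:

$$D_W-\kappa_*pD\le s^2\Big(Cv-\frac{\kappa_*p\,v^2}{1024}\Big)+CD\le\frac{Cs^2}p+CD\le CD .$$

The last step uses (B.7) again. This proves (B.10). □

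### B.6 Proof of Theorem 4.6

Condition on the directions. Put $Q=Q_{\mathbf k}(0)$ and $\overline Q=Q_{\overline{\mathbf k}}(0)$, with critical values $t$ and $\bar t$. Both laws are continuous, because $\overline{\mathbf k}\neq0$ almost surely.

The events $\{Q>t\}$ and $\{Q>\bar t\}$ are nested, and $\mathbb P(Q>t)=\mathbb P(\overline Q>\bar t)$. The null probability of disagreement is therefore at most twice the probability that $Q$ and $\overline Q$ lie on different sides of $\bar t$. For any $\varepsilon>0$, that event requires

$$|Q-\bar t|\le\varepsilon\sqrt{2D}\qquad\text{or}\qquad|\overline Q-Q|>\varepsilon\sqrt{2D}.$$

The Carbery–Wright inequality [1] states that $\mathbb P(|V|\le\varepsilon\|V\|_{L^2})\le C\sqrt\varepsilon$ for every nonzero quadratic polynomial $V$ in normal variables. It extends to $L^2$ limits. Since $\operatorname{Var}Q=2D$, the first event has probability at most $C\sqrt\varepsilon$.

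Also $\mathbb E(\overline Q-Q)^2=2\|\overline{\mathbf k}-\mathbf k\|^2$. After averaging over the directions, the second event has probability at most $L(F)/\varepsilon^2$. By Theorem 4.3, the choice $\varepsilon=(p/K)^{2/5}$ bounds the null probability of disagreement by $C(p/K)^{1/5}$.

Shifting $\mathcal G$ by $h$ has a likelihood ratio with second moment $e^{\|h\|^2}$. The Cauchy–Schwarz inequality completes the proof. □

### B.7 Proof of Theorem 4.7

Rescale so that $D=1$, and use the notation of Appendix B.4. By (B.7),

$$s^2\le Cp,\qquad s^2v+s^2\sqrt q+\tau\le C\sqrt p .\tag{B.12}$$

We use the following concentration inequality ([12, Chapter 5]; [14, Chapter 5]). On a product of copies of $\mathcal S^{p-1}$, or of $SO(p)$, every function $g$ that is $1$-Lipschitz for the Euclidean metric satisfies

$$\|g-\mathbb Eg\|_{L^j}\le C\sqrt{j/p},\qquad j\ge2 .\tag{B.13}$$

*Step 1: reduction.* For a positive semidefinite kernel $A$,

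$$Q_A(h)=Q_A(0)+2\mathcal G(Ah)+\langle h,Ah\rangle,\qquad\|Ah\|^2\le\|A\|_{\rm op}\langle h,Ah\rangle .$$

By Lyapunov's theorem, $Q_A(0)/(\sqrt2\|A\|)$ is asymptotically standard normal when $\|A\|_{\rm op}/\|A\|\to0$. This gives the limit of $\beta(h_p)$.

Put $\mathbf e=\overline{\mathbf k}-\mathbf k$. The formula for $\overline\beta$ follows in the same way once we show that, in probability,

$$\|\overline{\mathbf k}\|^2-(1+L(F_p))\to0,\qquad\langle h_p,\mathbf eh_p\rangle\to0,\qquad\|\mathbf e\|_{\rm op}\to0 .\tag{B.14}$$

*Step 2: moving the data to a sphere.* Let

$$g_u(x,y)=C_p\big(|u^Tx|+|u^Ty|-|u^T(x-y)|\big),$$

whose double centering is $\mathbf k_u$. Let $\tilde{\mathbf k}_u$ be the double centering of $g_u(s\theta(x),s\theta(y))$, and put $\tilde{\mathbf e}=K^{-1}\sum_k\tilde{\mathbf k}_{u_k}-\mathbb E_u\tilde{\mathbf k}_u$.

In the $L^6$ norm with respect to $u$, we have $\|C_pu^Tx\|_{L^6}\le C|x|$. Hence $g_u(x,y)$ has norm at most $C\min(|x|,|y|)$, and it is $C$-Lipschitz in $(x,y)$. If $|x|^2\le2s^2$, then $|x-s\theta(x)|\le s|\xi(x)|$. Otherwise $s\xi(x)=s$. With $r=\min(|x|,|y|)$, these facts give

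$$\|g_u(x,y)-g_u(s\theta(x),s\theta(y))\|_{L^6}^2\le C\big(s^2\xi(x)^2+s^2\xi(y)^2+r^21\{r^2\ge2s^2\}\big).$$

By Minkowski's integral inequality and (B.12),

$$\big(\mathbb E_u\|\mathbf k_u-\tilde{\mathbf k}_u\|^6\big)^{1/6}\le Cp^{1/4}.\tag{B.15}$$

Lemma B.1 now yields

$$\mathbb E\|\mathbf e-\tilde{\mathbf e}\|^2\le C\sqrt p/K\to0 .\tag{B.16}$$

Moreover, since $\|\operatorname{Cov}\theta\|_{\rm op}\le\sqrt q$,

$$\|\tilde{\mathbf k}_u-\tilde{\mathbf k}_{u'}\|^2\le2C_p^2s^2\sqrt q\,|u-u'|^2\le Cp^{3/2}|u-u'|^2 .\tag{B.17}$$

*Step 3: the first two limits.* By (B.17), $\|\mathbf k+\tilde{\mathbf e}\|$ is a $Cp^{3/4}K^{-1/2}$-Lipschitz function of the directions. Its variance tends to zero by (B.13). By (B.16), so does the variance of $\|\overline{\mathbf k}\|$. Since $\mathbb E\|\overline{\mathbf k}\|^2=1+L(F_p)$ is bounded, the first limit in (B.14) follows.

Let $\sigma(u)=\langle h_p,\mathbf k_uh_p\rangle\ge0$. Its mean is bounded by (4.1). Applying (B.13) and (B.17) to $\langle h_p,\tilde{\mathbf k}_uh_p\rangle$, and then using (B.15), gives

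$$\|\sigma-\mathbb E\sigma\|_{L^6}\le Cp^{1/4}\|h_p\|^2\le Cp^{3/4}.$$

By Hölder's inequality, $\mathbb E\sigma^2\le(\mathbb E\sigma)^{4/5}(\mathbb E\sigma^6)^{1/5}\le Cp^{9/10}$. Lemma B.1 then gives $\mathbb E\langle h_p,\mathbf eh_p\rangle^2\le Cp^{-1/10}$. This is the second limit.

*Step 4: the operator norm.* By (B.16), it suffices to prove $\mathbb E\operatorname{tr}\tilde{\mathbf e}^4\to0$. Define the random function

$$B(x)=\sqrt K\Big(\frac{C_p}K\sum_k|u_k^Tx|-|x|\Big).$$

It has mean zero, and its law is invariant under orthogonal maps. By Lemma B.1 and (B.13),

$$\|B(x)-B(y)\|_{L^2}\le C|x-y|,\qquad\|B(x)\|_{L^8}\le C|x| .\tag{B.18}$$

Take twelve independent copies $\theta_i,\theta_i',\theta_i''$ $(i=1,\dots,4)$ of $\theta(X)$, and set $\theta_5=\theta_1$. Averaging $H_B$ over its last two arguments performs the double centering. Therefore

$$\mathbb E\operatorname{tr}\tilde{\mathbf e}^4=\frac{s^4}{K^2}\,\mathbb E\prod_{i=1}^4H_i,\qquad H_i=H_B(\theta_i,\theta_{i+1},\theta_i',\theta_i'').$$

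Both factors on the right are bounded. It is thus enough to show that $\mathbb E\prod_iH_i\to0$ along any subsequence on which $s^2/p$ stays bounded away from zero.

On such a subsequence, (B.7) gives $v\to0$ and $q\to0$. Also $\mathbb P(|\theta(X)|\ne1)\le v$. Hence the Gram matrix $\Sigma$ of the twelve vectors tends to the identity in probability. By orthogonal invariance, we may take these vectors to be the columns of $\Sigma^{1/2}$ in $\mathbb R^{12}\subset\mathbb R^p$. By (B.18) and Hölder's inequality, replacing them with the standard basis changes $\mathbb E\prod_iH_i$ by $o(1)$.

For the standard basis, the $H_i$ are pairwise uncorrelated. Indeed, $H_i$ changes sign when its first and third arguments are exchanged, and also when its second and fourth are exchanged. Any other $H_j$ shares at most one argument with $H_i$. One of the two exchanges is therefore an orthogonal map that fixes $H_j$ and changes the sign of $H_i$.

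The $H_i$ are also asymptotically jointly normal. For the independent scheme this is Lyapunov's theorem. For the orthogonal scheme it suffices to treat $b=1$. Let $M$ be a $p\times12$ standard normal matrix, and write $M=\sqrt p\,OV$ with $V=(M^TM/p)^{1/2}$. Then $O$ is distributed as twelve columns of a uniform rotation, $V$ is independent of $O$, and $V\to I$ in probability. Define $B$ on $\mathbb R^{12}$ from $O$. Then

$$B(Vx)=\frac{C_p}p\sum_{k=1}^p|(Mx)_k|-|Mx| .$$

By the central limit theorem and the delta method, these variables are jointly asymptotically normal for any finite set of $x$. By (B.18), $B(Vx)-B(x)\to0$ in probability.

The limits of the $H_i$ are thus independent and centered. Their eighth moments are bounded by (B.18), so $\mathbb E\prod_iH_i\to0$. This proves (B.14). Theorem 4.3 gives $\limsup_pL(F_p)\le\kappa_*/b$, so the stated value of $c$ suffices.

*Step 5: sharpness.* Let $F_p=\mathcal N(0,I_p)$, without rescaling. Take the mean-shift score $h_p(x)=\mu^Tx$ with $|\mu|^2=\delta\sqrt{2p}$. By (B.4), $D\to1/2$.

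For independent standard normal $Z,Z'$, we have $\mathbb E[ZZ'|Z-Z'|]=-1/\sqrt\pi$. Hence $\langle h_p,\mathbf k_uh_p\rangle=C_p(u^T\mu)^2/\sqrt\pi$, and so $\langle h_p,\mathbf kh_p\rangle\to\delta$.

For an orthonormal basis, the operators $\mathbf k_{u_1},\dots,\mathbf k_{u_p}$ have orthogonal ranges. Their average therefore has operator norm at most $C_p\sqrt{\kappa/\pi}/p$. Averaging over bases gives $\|\mathbf k\|_{\rm op}=O(p^{-1/2})$.

Thus (4.1) holds. By (B.4) and (B.5), $L(F_p)\to\kappa_*/b$, so no smaller $c$ suffices. □
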